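# Limits of Outer Acceleration for Local SGD in Distributed Heterogeneous Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Patel et al. (2024) proved that local SGD with a constant outer step size has error $\Omega(HB^2/R)$ after $R$ rounds, even when the machines share an optimum. Their hard instance is quadratic, and server momentum solves it at the rate $1/R^2$. We show that the barrier nevertheless extends to every deterministic outer optimizer. Let $\theta=\eta KH$ measure the local work in a round. For large $\theta$, every outer optimizer has error $\Omega(HB^2/R^{1+27/\ln\ln\theta})$. For any fixed $\theta>0$ and $K\ge2$, every outer optimizer is polynomially slower than accelerated mini-batch SGD. Some loss in the exponent is unavoidable: we give a momentum scheme with power-law memory whose error is $O(HB^2/R^{1+s})$, where $s=\frac2\pi\arctan\frac1{2\theta}$. Thus the best exponent lies strictly between $1$ and $2$ for every $\theta$. It tends to $2$ as $\theta\to0$ and to $1$ as $\theta\to\infty$.

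## 1 Introduction

Suppose that $M$ machines wish to solve
$$\min_{x\in\mathbb R^d}\Big(F(x):=\frac1M\sum_{m\in[M]}F_m(x)\Big),\tag{1}$$
where machine $m$ holds a convex, $H$-smooth objective $F_m$. In each of $R$ rounds of **local SGD**, every machine takes $K$ gradient steps of size $\eta$ from a common point. A server then passes the average update to an **outer optimizer**. Plain averaging is one choice. Others are Adam (Reddi et al., 2021), adaptive extrapolation (Jhunjhunwala et al., 2023) and Nesterov momentum (Douillard et al., 2023).

Building on Glasgow et al. (2022), Patel et al. (2024, Theorem 1) proved a lower bound for local SGD with a constant outer step size. Its new term is $HB^2/R$, where $B$ bounds the norm of the optimum. This term matches the analysis of Koloskova et al. (2020), and it persists for large $K$, exact gradients and a shared optimum. The same paper identifies the min-max rate in that case as $HB^2/R^2$, attained by accelerated mini-batch SGD. Patel et al. (2025, 2026) refined the local SGD bound under second-order heterogeneity, without treating general outer optimizers.

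One might expect server momentum to close the gap between $1/R$ and $1/R^2$. For quadratics it does, because the average update is the gradient of a surrogate objective (Charles and Konečný, 2021; see also Novoselov et al., 2026). Khaled et al. (2025) analyze outer acceleration for identically distributed data. In general, however, the average update need not be a gradient field (Charles and Rush, 2022). We study how much this costs.

**1. The $1/R$ barrier extends to all outer optimizers.** Theorem 1 gives the following conclusion.

> ***For every $\epsilon>0$, once $\eta KH$ exceeds a constant depending only on $\epsilon$, no deterministic outer optimizer has worst-case error $o(HB^2/R^{1+\epsilon})$, even with exact gradients and a shared optimum.***

To our knowledge, the best previous lower bound for these methods on this class was $HB^2/R^2$.

**2. Any fixed amount of local work rules out the min-max rate.** Theorem 2 gives a polynomial separation from accelerated mini-batch SGD, already for two local steps.

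**3. Power-law momentum beats $1/R$ for every fixed $\theta$.** Theorem 3 shows that $\epsilon$ above cannot be taken to be zero.

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ hide absolute constants. Norms are Euclidean or spectral. We write $\mathbf 1$ for the all-ones vector, $e_j$ for basis vectors, $t^\pm=\max\{\pm t,0\}$, and $\mathbb I[\cdot]$ for an indicator.

## 2 Setting and Preliminaries

| Outer optimizer (reference) | Bound on $(F(\hat x)-F(x^\star))/HB^2$ |
|---|---|
| Constant step size (Patel et al., 2024, Theorem 1) | $\gtrsim R^{-1}$ |
| Zero-respecting (Patel et al., 2024, Theorem 2) | $\gtrsim R^{-2}$ |
| Any deterministic, large $\theta$ (**Theorem 1**) | $\gtrsim R^{-1-27/\ln\ln\theta}$ |
| Any deterministic, any $\theta$ (**Theorem 2**) | $\gtrsim R^{-2+c\min\{\theta,1\}^4}$ |
| Power-law momentum (**Theorem 3**) | $\lesssim R^{-1-\frac2\pi\arctan\frac1{2\theta}}$ |

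*Table 1: Rates with exact gradients and a shared optimum.*

Let $\mathcal P_0$ be the class of instances of (1) with convex, $H$-smooth objectives and exact gradients, in which the $F_m$ have a common minimizer $x^\star$ and every minimizer of $F$ has norm at most $B$. This is the class $\mathcal P^{H,B,\sigma=0}_{\zeta_\star=0}$ of Patel et al. (2024). Our lower bounds therefore hold on $\mathcal P^{H,B,\sigma}_{\zeta_\star}$ for every noise level $\sigma$ and heterogeneity $\zeta_\star$.

Throughout, $M,K\ge2$ and the inner step size $\eta\in(0,1/H]$ is fixed. We write
$$\theta=\eta KH,\qquad \vartheta=\min\{\theta,1\}.$$
A broadcast point $x$ produces the local iterates and the average update
$$x^m_0=x,\qquad x^m_{k+1}=x^m_k-\eta\nabla F_m(x^m_k),\qquad P(x)=\frac1M\sum_{m}(x-x^m_K).\tag{2}$$

**Definition 1 (Outer optimizer).** In each of $R$ rounds, an outer optimizer broadcasts a point $x$ and receives $P(x)$. It may also receive the scalars $F_m(x)$ and $\|x-x_K^m\|$. Its broadcast points and its output $\hat x$ are arbitrary deterministic functions of the earlier replies and the problem parameters.

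This covers all the server rules mentioned above, with any schedule of outer parameters. We make no span assumption.

**Remark 1 (Quadratics are easy).** Suppose $F_m$ is quadratic with Hessian $A_m$. Then $P(x)=\bar A(x-x^\star)$, where $\bar A=\frac1M\sum_m(I-(I-\eta A_m)^K)$. With $\omega=1-(1-\eta H)^K$, we have $\frac\omega H\nabla^2F\preceq\bar A\preceq\omega I$. Nesterov's method applied to $P$ then has error $O(HB^2/R^2)$. This leads to our question.

> ***Can an outer optimizer accelerate local SGD on all of $\mathcal P_0$?***

## 3 Limited Utility of Outer Optimizers in the Convex Setting

**Theorem 1.** *There is an absolute constant $\theta_0$ with the following property. If $\theta\ge\theta_0$ and $d\ge4KR^2$, then for every outer optimizer there is an instance in $\mathcal P_0$ on which*
$$F(\hat x)-F(x^\star)\gtrsim\frac{HB^2}{R^{1+27/\ln\ln\theta}}.$$

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. If $\theta>0$ and $d\ge4KR^2$, then for every outer optimizer there is an instance in $\mathcal P_0$ on which*
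$$F(\hat x)-F(x^\star)\gtrsim\frac{HB^2}{R^{2-c\vartheta^4}}.$$

Both proofs first design a hard map $P$ and then find convex objectives that produce it exactly. By rescaling, we take $H=1$ in all proofs. Details omitted here, including the proof of Theorem 2, are in Appendix A.

### 3.1 Realizable Updates

For a convex, $1$-smooth function $f$, let $T_f=(I-\eta\nabla f)^K$ denote $K$ gradient steps. Each step is nonexpansive.

**Definition 2.** A map $P:\mathbb R^n\to\mathbb R^n$ is *realizable with optimum $x^\circ$* if
$$P(x)=C^*\big(Cx-T_f(Cx)\big)$$
for some linear map $C$ from $\mathbb R^n$ to a real Hilbert space with $\|C\|\le1$, and some convex, $1$-smooth $f\ge0$ on that space with $f(Cx^\circ)=0$.

**Lemma 1 (Sums).** *Let $P_i$ be realizable with optimum $x_i^\circ$. Suppose $w_i>0$, $A_ix^\circ=x_i^\circ$ and $\sum_iw_iA_i^\top A_i\preceq I$. Then $x\mapsto\sum_iw_iA_i^\top P_i(A_ix)$ is realizable with optimum $x^\circ$. So is $x\mapsto w\,\mathbb E[A^\top P_1(Ax)]$, for $w>0$ and a random matrix with $Ax^\circ=x_1^\circ$ and $w\,\mathbb E[A^\top A]\preceq I$.*

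Index the coordinates of $\mathbb R^{N+1}$ by $0,\dots,N$. Following Nesterov (2004) and Carmon et al. (2020), call $P$ a *zero-chain* if, for every $n\ge0$,
$$x_j=0\ \text{ for all } j\ge n\quad\Longrightarrow\quad P(x)_j=0\ \text{ for all } j>n.$$

**Lemma 2 (Reduction).** *Let $R\le N\le2R^2$, $\kappa\in(0,1]$ and $d\ge4KR^2$. Suppose $P_0$ on $\mathbb R^{N+1}$ is realizable with optimum $\mathbf 1$, and*
$$P_0(x)+\vartheta\kappa\,(x_0-x_N)(e_0-e_N)\tag{3}$$
*is a zero-chain. Then every outer optimizer has error $\gtrsim\kappa HB^2/N$ on some instance in $\mathcal P_0$.*

The second term in (3) comes from a "spring" $(x_0-x_N)^2$, which keeps the objective large until $x_N$ moves. Its gradient would reveal $e_N$ at once, so $P_0$ must cancel that component exactly. The next lemma is our tool for exact cancellation.

**Lemma 3 (Lipschitz perturbations).** *There is an absolute constant $c_0\in(0,1]$ with the following property. If $E:\mathbb R^n\to\mathbb R^n$ is $c_0\vartheta^4$-Lipschitz and $E(0)=0$, then $z\mapsto c_0\vartheta\,(z+E(z))$ is realizable with optimum $0$.*

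### 3.2 Relays and the Proof of Theorem 1

A convex quadratic can cancel a long spring using a path of $b$ short ones, but these must be $b$ times stiffer. With enough local steps, a constant factor suffices for every $b$. Put $\rho=5^{-5}$ and
$$V_i=\{x\in\mathbb R^{b+1}:x_i=\dots=x_b=0\},\qquad i\in[b].$$

**Definition 3.** A *$b$-relay* is a map $G:\mathbb R^{b+1}\to\mathbb R^{b+1}$ such that $G(0)=0$ and
$$G(x)_i=-x_{i-1}+\rho\,x_0\,\mathbb I[i=b]\qquad\text{for all } i\in[b],\ x\in V_i.$$

**Proposition 1.** *There are absolute constants $c_1\in(0,1]$ and $C_1>0$ with the following property. If $b\ge2$ and $\theta\ge\exp(C_1b^2\ln b)$, then there is a $b$-relay $G$ such that $c_1G$ is realizable with optimum $\mathbf 1$.*

*Proof of Theorem 1.* Set
$$b_0=\lceil(\ln\theta)^{1/3}\rceil,\quad D=\max\{1,\lceil\log_{b_0}R\rceil\},\quad b=\max\{2,\lceil R^{1/D}\rceil\},\quad N=b^D.$$
For large $\theta_0$ we have $2\le b\le b_0$ and $\vartheta=1$, and Proposition 1 applies. Also $R\le N\le2^DR\le2R^2$.

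For $l\in[D]$ and $0\le k<b^{D-l}$, let $A_{l,k}x=(x_{kb^l+ib^{l-1}})_{i=0}^b$. Define
$$P_1(x)=\sum_{l=1}^D\rho^{l-1}\sum_kA_{l,k}^\top\,G(A_{l,k}x).$$
Each coordinate belongs to at most two relays per level, so $\sum_{l,k}\rho^{l-1}A_{l,k}^\top A_{l,k}\preceq3I$. By Lemma 1, $P_0=c_1P_1/3$ is realizable with optimum $\mathbf 1$.

Suppose $x$ vanishes from coordinate $n$ onward, and let $j>n$. Let $b^v$ be the largest power of $b$ dividing $j$. Relays that start at $j$ have zero input and contribute nothing. On each level $l\le\min\{v+1,D\}$, exactly one other relay contains $j$, and it contributes
$$-\rho^{l-1}x_{j-b^{l-1}}+\rho^l\,x_{j-b^l}\,\mathbb I[l\le v].$$
No higher level contains $j$. The sum telescopes and $x_{j-1}=0$, so
$$P_1(x)_j=\rho^Dx_0\,\mathbb I[j=N].$$
Hence (3) is a zero-chain for $\kappa=c_1\rho^D/3$.

Lemma 2 now gives error $\gtrsim(\rho/2)^DHB^2/R$. Since $\ln(2/\rho)<9$ and $D\le1+3\ln R/\ln\ln\theta$, the theorem follows. ∎

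## 4 Beating the $1/R$ Rate with Power-law Momentum

The map $P$ satisfies the usual inequality for gradients of smooth convex functions, up to an antisymmetric error of relative size $\theta$. We control this error by comparing each iterate with all earlier ones, using power-law weights. The way we pass from these weights to an algorithm follows Drori and Taylor (2020).

Let $s=\frac2\pi\arctan\frac1{2\theta}\in(0,1)$ and $\beta=\frac1{4\vartheta}$. Write $1-(1-t)^s=\sum_{n\ge1}p_nt^n$, so that $p_n\ge0$ and $\sum_n p_n=1$. For indices in $\{0,\dots,R-1\}$, set
$$a_j=\frac\beta2\binom{j+s}{j},\quad \Lambda_j=\frac\beta2\binom{j+2s}{j},\quad \lambda_{ij}=\Lambda_ip_{j-i}\ \ (i<j),\quad o_i=\Lambda_i-\sum_{j>i}\lambda_{ij}\ge0.$$
Starting from $z_0=0$, the server broadcasts the points $x_j$ and outputs $\hat x$, where
$$x_j=\frac1{\Lambda_j}\Big(a_jz_j+\sum_{i<j}\lambda_{ij}\big(x_i-\beta P(x_i)\big)\Big),\qquad z_{j+1}=z_j-a_jP(x_j),\qquad \hat x=\frac{\sum_jo_jx_j}{\sum_jo_j}.\tag{4}$$

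**Theorem 3.** *On every instance in $\mathcal P_0$, method (4) satisfies*
$$F(\hat x)-F(x^\star)\le\frac{96\,HB^2}{R^{1+s}}.$$

The proof is in Appendix B.

**Remark 2 (Two tight regimes).** We have $1+s\ge2-4\theta/\pi$. So if $\theta\le1/\ln(2R)$, the best worst-case error over outer optimizers is $\Theta(HB^2/R^2)$. If $\theta\ge\max\{\theta_0,e^R\}$, Theorems 1 and 3 show that it is $\Theta(HB^2/R)$.

## 5 Discussion

The $HB^2/R$ term of Patel et al. (2024) does not depend on using a simple server rule. When the machines do much local work, their average update lacks the information needed for acceleration. With a shared optimum and exact gradients, the best achievable exponent moves from $2$ to $1$ as $\theta$ goes from $0$ to $\infty$.

We do not determine the exponent at a given $\theta$. For large $\theta$, its distance from $1$ lies between the orders $1/\theta$ and $1/\ln\ln\theta$. For small $\theta$, its distance from $2$ lies between the orders $\theta^4$ and $\theta$. Our results concern the optimization term, and we make no new claim about the terms involving $\sigma$ or $\zeta_\star$.

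Our hard instances depend on $\eta$, $K$ and the outer optimizer. The lower bounds do not cover randomized servers, inner step sizes that change between rounds, or servers that see each machine's update vector. We leave these cases open.

## A Missing Details from Section 3

### A.1 Proof of Lemma 1

Let $(f_i,C_i)$ realize $P_i$. Give the direct sum of their spaces the inner product $\sum_iw_i\langle u_i,u_i'\rangle$, and set
$$f(u)=\sum_iw_if_i(u_i),\qquad Cx=(C_iA_ix)_i.$$
Then $\nabla f(u)=(\nabla f_i(u_i))_i$, so $f$ is $1$-smooth and $T_f$ acts on each component separately. Also $\|C\|\le1$, $f(Cx^\circ)=0$ and $C^*u=\sum_iw_iA_i^\top C_i^*u_i$, which proves the first claim. For a random matrix, replace the direct sum by the corresponding $L^2$ space. ∎

### A.2 Proof of Lemma 2

**The objective.** The function $t^2/4$ realizes $t\mapsto\omega t$, where $\omega=1-(1-\eta/2)^K\in[\vartheta/4,\vartheta]$. Apply the construction of Lemma 1 to three components:

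- $P_0$, with weight $1/10$;
- $(t-1)^2/4$ at $t=x_0$, with weight $1/10$;
- $t^2/4$ at $t=x_0-x_N$, with weight $\vartheta\kappa/(10\omega)\in[\kappa/10,2/5]$.

This gives a pair $(f,C)$ with $f(C\mathbf 1)=0$. It realizes one tenth of (3) plus a multiple of $e_0$, which is a zero-chain $\bar P$. Moreover,
$$x_N=0\quad\Longrightarrow\quad f(Cx)\ge\frac\kappa{40}\big(x_0^2+(x_0-1)^2\big)\ge\frac\kappa{80}.\tag{5}$$
After rescaling the variable, we may assume $B^2=N+1$.

**The machines.** Let $\Gamma=(I-CC^*)^{1/2}$ and $F_\pm(x,y)=f(Cx\pm\Gamma y)$. The maps $J_\pm=[C,\pm\Gamma]$ satisfy $J_\pm J_\pm^*=I$. So $F_\pm$ is convex and $1$-smooth, and $J_\pm$ carries gradient descent on $F_\pm$ to gradient descent on $f$.

From $(x,0)$, the two local updates are therefore $(C^*\Delta,\pm\Gamma\Delta)$, where $\Delta=Cx-T_f(Cx)$. Their average is $(\bar P(x),0)$. Give each of $F_\pm$ to $\lfloor M/2\rfloor$ machines, and give the zero function to any remaining machine. The average update is a fixed multiple of $(\bar P(x),0)$, and $(\mathbf 1,0)$ minimizes every objective.

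**The embedding.** We use a resisting oracle (Nemirovsky and Yudin, 1983), identifying the $e_j$ with orthonormal vectors $u_j\in\mathbb R^d$. After broadcast number $r\in[R]$, choose $u_{r-1}$ orthogonal to the earlier $u_j$ and to all broadcasts so far. All later directions will also be orthogonal to these broadcasts. Thus broadcast $r$ has $y=0$ and $x_j=0$ for $j\ge r-1$.

By the zero-chain property, the reply involves only $u_0,\dots,u_{r-1}$. The additional scalars are also already determined. After the output, choose $u_R,\dots,u_N$ orthogonal to $\hat x$ as well.

The $y$-parts of the local gradients used in the run span a space $Y$ of dimension at most $KR$. Restricting $y$ to $Y$ changes no trajectory. Embed $Y$ isometrically, orthogonally to the $u_j$, the broadcasts and $\hat x$. This is possible because $N+KR+R+2\le4KR^2$. Extend the objectives to be constant in the remaining directions.

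The resulting instance reproduces the run. Its optimum $x^\star=\sum_ju_j$ has norm $B$. By (5), the error is at least
$$\frac23\cdot\frac{\kappa}{80}=\frac{\kappa B^2}{120(N+1)}.$$

**Making the optimum unique.** Every nonnegative $1$-smooth component satisfies $\|\nabla f_i\|^2\le2f_i$. Since $x_N=0$ at each broadcast, at least one of the two quadratic components is positive along the whole local run, and it satisfies this inequality strictly. Hence $\|\nabla F_\pm(w)\|^2<2F_\pm(w)$ at each local iterate $w$.

Every convex $1$-smooth function is a Moreau envelope, so write $F_\pm(w)=\min_v\{\phi(v)+\frac12\|w-v\|^2\}$ with $\phi$ closed and convex. The minimum is attained at $v=w-\nabla F_\pm(w)$, and $\phi(v)>0$ for each of the finitely many local iterates.

Replace $\phi$ by $\max\{\phi,\epsilon\|\cdot-x^\star\|^2\}$, with $\epsilon>0$ small enough to preserve these values. The new envelope is convex and $1$-smooth, dominates $F_\pm$, and vanishes only at $x^\star$. It equals $F_\pm$ at the local iterates, so it has the same gradients there. The run is unchanged, the error does not decrease, and the instance now lies in $\mathcal P_0$. ∎

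### A.3 Proof of Lemma 3

We prescribe the trajectories and apply the following extension theorem (Azagra and Mudarra, 2017; Taylor et al., 2017, for finite families). Suppose a family of triples $(w,g,\phi)$ satisfies
$$\phi'-\phi-\langle g,w'-w\rangle\ge\frac1{2L}\|g'-g\|^2\tag{6}$$
for every two members. Then there is a convex $L$-smooth $f$ with $f(w)=\phi$ and $\nabla f(w)=g$ for every member.

**The trajectories.** Let $\hat E$ be any $\frac12$-Lipschitz map with $\hat E(0)=0$. Define
$$U(z)=\Big(\hat E(z),\sqrt{\|z\|^2-\|\hat E(z)\|^2}\Big)\in\mathbb R^{n+1}.$$
Then $\|U(z)\|=\|z\|$. The map $U$ is $O(1)$-Lipschitz, because $\sqrt{a^2-b^2}$ is Lipschitz on the cone $0\le b\le a/2$. We identify $z$ with $(z,0)$.

Let $0<h\le1/(2K)$. Define coefficients $q_i$ and a function $m$ by
$$q(\tau)=e^\tau(e^\tau-1)(e^\tau-e^h)(e^\tau-e^{-h})=\sum_{i=1}^4q_ie^{i\tau}=\tau(\tau^2-h^2)\,m(\tau).$$
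On $[-2,2]$ we have $m\asymp1$ and $m'=O(1)$, uniformly in $h$. For a small absolute constant $\epsilon>0$, define curves in $\mathbb R^4$ by
$$\gamma(t)=(e^{-it})_{i=1}^4,\qquad\nu(t)=\epsilon t^2(q_ie^{it})_{i=1}^4.$$
Here $i$ is an integer index, and $\nu(t)\cdot\gamma(t')=\epsilon t^2q(t-t')$. Let the scalar function $\alpha$ solve
$$\alpha\ddot\alpha-\dot\alpha^2=\|\dot\nu\|^2-\nu\cdot\ddot\nu,\qquad\alpha(0)=1,\quad\dot\alpha(0)=0.\tag{7}$$
The right side is $O(\epsilon^2)$ in $C^1[0,1]$. So for small $\epsilon$, the solution exists on $[0,1]$ and $\|\alpha-1\|_{C^3}=O(\epsilon^2)$.

Set
$$w(t,z)=\big(\gamma(t)\otimes z+\nu(t)\otimes U(z),\ \alpha(t)z\big),\qquad g=\frac{w(t,z)-w(t+h,z)}h,\qquad\phi=\tfrac12\langle g,w\rangle.$$
Our family consists of these triples for $z\in\mathbb R^n$ and $t\in\{0,h,\dots,(K-1)h\}$.

Take two members, with parameters $(t,z)$ and $(t',z')$. Put $\tau=t-t'$ and $\delta=\|z-z'\|+|\tau|\,\|z\|$. Note that $\tau=0$ or $|\tau|\ge h$. The left side of (6) equals
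$$\tfrac12\langle g'-g,w'-w\rangle+\tfrac12J,\qquad J=\langle g',w\rangle-\langle g,w'\rangle.$$

**The symmetric part.** Let $d_i=e^{-it}z-e^{-it'}z'$. The identities
$$d_2-e^{-t'}d_1=e^{-t}(e^{-t}-e^{-t'})z,\qquad e^{t'}d_1=z-z'+(e^{-\tau}-1)z$$
show that $\sum_i\|d_i\|^2\gtrsim\delta^2$. For $\epsilon=0$, we therefore have
$$\langle g'-g,w'-w\rangle=\sum_{i=1}^4\frac{1-e^{-ih}}h\|d_i\|^2\gtrsim\delta^2,$$
and both $g'-g$ and $w'-w$ have norm $O(\delta)$. Taking $\epsilon>0$ changes each of them by $O(\epsilon\delta)$. So these estimates persist for small $\epsilon$.

**The antisymmetric part.** For curves $a,b$, write
$$[a,b]=\frac{a(t+h)\cdot b(t')-a(t)\cdot b(t'+h)}h.$$
We have $[\gamma,\gamma]=0$. With $U=U(z)$ and $U'=U(z')$, it follows that
$$J=[\nu,\gamma]\langle U,z'\rangle+[\gamma,\nu]\langle z,U'\rangle+\big([\alpha,\alpha]+[\nu,\nu]\big)\langle z,z'\rangle+[\nu,\nu]\big(\langle U,U'\rangle-\langle z,z'\rangle\big).$$
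We bound the coefficients in turn. First,
$$[\nu,\gamma]=\frac{\epsilon\tau}h\Big((t+h)^2(\tau+h)(\tau+2h)m(\tau+h)-t^2(\tau-h)(\tau-2h)m(\tau-h)\Big)=O(\epsilon\tau^2).$$
Exchanging $t$ and $t'$ gives the same bound for $[\gamma,\nu]$.

Second, for $a\in\{\alpha,\nu\}$, view $[a,a]$ as a function of $t'$. It vanishes at $t'=t$, its derivative there is $\|\dot a\|^2-a\cdot\ddot a+O(\epsilon h)$, and its second derivative is $O(\epsilon)$. By (7),
$$[\alpha,\alpha]+[\nu,\nu]=O(\epsilon h|\tau|+\epsilon\tau^2)=O(\epsilon\tau^2).$$

Third, $[\nu,\nu]=O(\epsilon)$. Since $U$ preserves norms,
$$\langle U,U'\rangle-\langle z,z'\rangle=\tfrac12\big(\|z-z'\|^2-\|U-U'\|^2\big)=O(\delta^2).$$
As $\tau^2\|z\|\|z'\|\le\delta^2$, we conclude that $J=O(\epsilon\delta^2)$. Thus, for small $\epsilon$, inequality (6) holds with an absolute constant $L\ge2$ that does not depend on $h$.

**Conclusion.** Choose $h=\vartheta/(LK)$ and put $T=Kh\asymp\vartheta$. Let $f$ be the extension. The member with $z=0$ shows that $f\ge0=f(0)$. The function $(h/\eta)f$ is $1$-smooth, and its $K$-step map sends $w(0,z)$ to $w(T,z)$.

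The vector $w(0,z)$ consists of five copies of $z$. So Lemma 1 with weight $1/5$ realizes $a_1z-a_2\hat E(z)$, where
$$5a_1=5-\sum_{i=1}^4e^{-iT}-\alpha(T)\asymp\vartheta,\qquad 5a_2=\epsilon T^2q(T)\asymp\vartheta^5.$$
The last estimate uses $T\ge2h$, that is, $K\ge2$.

For small $c_0$, the map $\hat E=-(a_1/a_2)E$ is $\frac12$-Lipschitz. This realizes $a_1(z+E(z))$, and Lemma 1 lets us reduce the factor $a_1$ to $c_0\vartheta$. ∎

### A.4 Proof of Proposition 1

We build a relay from projections, approximate the projections by gradient descent, and remove the approximation error with Lemma 3.

**Lemma 4.** *Let $\mathcal K_1\supseteq\dots\supseteq\mathcal K_n$ be closed convex cones with projections $\Pi_j$. Let $\delta\in(0,1)$ and $\theta\ge4(5n/\delta)^{2n+1}$. Then some convex, $1$-smooth $f\ge0$ vanishes on $\mathcal K_n$ and satisfies*
$$\|T_f(w)-\Pi_n\cdots\Pi_1w\|\le\delta\|w\|\qquad\text{for all } w.$$

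*Proof.* Put $Z=5n/\delta$ and $f=\frac12\sum_jZ^{-2j}\operatorname{dist}(\cdot,\mathcal K_j)^2$. Let $w_0=w$ and $w_j=\Pi_jw_{j-1}$. Phase $j$ lasts $k_j=\lceil Z^{2j+1}/\eta\rceil$ steps, and $\sum_jk_j\le K$. During phase $j$, compare gradient descent with the path
$$v_k=w_j+(1-\eta Z^{-2j})^k(w_{j-1}-w_j).$$
This path has norm at most $\|w\|$. It lies in all earlier cones, so the earlier terms of $f$ have zero gradient along it. Term $j$ moves $v_k$ exactly to $v_{k+1}$. The later terms change each step by at most $2\eta Z^{-2j-2}\|w\|$.

Gradient steps are nonexpansive, so these errors add up to at most $4\|w\|/Z$ over the phase. Also $\|v_{k_j}-w_j\|\le e^{-Z}\|w\|\le\|w\|/Z$. After all phases, the distance to $w_n$ is at most $5n\|w\|/Z=\delta\|w\|$. The remaining steps cannot increase it, because $w_n$ minimizes $f$. ∎

**Step 1: a relay made of projections.** Set $\lambda=1/25$. Set $\varphi_i=14/95$ for $i<b$, and $\varphi_b=14\lambda/9$.

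We use a space with coordinates $r,r',y\in\mathbb R^{b+1}$, indexed from $0$, together with $p,q,u\in\mathbb R^b$ and $\ell,\chi\in\mathbb R$. Define a linear map $x\mapsto Ax$ into this space by
$$r_0=r_0'=\lambda(x_0-x_b),\qquad r_i=r_i'=x_{i-1}-x_i,\qquad \ell=\lambda(x_0+x_b),$$
$$p_i=x_{i-1}-\varphi_ix_i,\qquad q_i=(1-\varphi_i)x_i,\qquad y=0,\quad u=0,\quad\chi=0,$$
where $i\in[b]$. Then $\|A\|^2\le11$.

Write $v_i=p_i-3y_i+2u_i$. Consider the following $n=b+3$ constraints, in order:

1. $\|r-y\|\le\chi$;
2. $\|r'\|\le\chi$;
3. $q+u\ge0$ and $\ell\ge0$;
4. the $b$ half-spaces $9\ell\le v_i$, for $i=1,\dots,b$.

Let $\mathcal K_j$ be the cone defined by the first $j$ constraints. We have $A\mathbf 1\in\mathcal K_n$, since $18\lambda\le1-\varphi_i$.

Define $G^\circ(x)=A^\top(Ax-\Pi_n\cdots\Pi_1Ax)$. We claim that
$$G^\circ(x)_i=S_i(x):=-\tfrac23x_{i-1}+\tfrac{\lambda^2}3x_0\,\mathbb I[i=b]\qquad\text{for } i\in[b],\ x\in V_i.\tag{8}$$

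Assume $x_b=0$, and let bars denote initial values. We project onto each new constraint alone and check that the earlier ones still hold. The result is then also the projection onto $\mathcal K_j$.

- The first projection gives $(r,y,\chi)=(\frac23\bar r,\frac13\bar r,\frac13\|\bar r\|)$.
- The second gives $(r',\chi)=(\frac23\bar r,\frac23\|\bar r\|)$. Constraint 1 now has slack $\|\bar r\|/3\ge\lambda|x_0|/3$.
- The third adds $\bar q_i^{\,-}/2$ to both $q_i$ and $u_i$, and sets $\ell=\lambda x_0^+$. At this point $v_i=\bar q_i^{\,+}\ge0$.

The normal of the $i$-th half-space has squared norm $81+1+9+4=95$. With $\mu_i=(9\ell-v_i)^+/95$, its projection is
$$\ell\leftarrow\ell-9\mu_i,\qquad p_i\leftarrow p_i+\mu_i,\qquad y_i\leftarrow y_i-3\mu_i,\qquad u_i\leftarrow u_i+2\mu_i.$$
Since $v_i\ge0$, the value $\ell$ does not increase and stays nonnegative. So constraints 2 and 3 and the earlier half-spaces remain satisfied. Also $9\sum_i\mu_i\le\lambda|x_0|$. Hence $y$ moves by at most $\lambda|x_0|/3$ in total, and constraint 1 remains satisfied too.

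Suppose $x\in V_i$ with $i<b$. Then $v_i$ and $v_{i+1}$ are zero before their projections, so $\mu_{i+1}=\frac{14}{95}\mu_i$. Therefore
$$G^\circ(x)_i=-\tfrac23x_{i-1}+\varphi_i\mu_i-\mu_{i+1}=-\tfrac23x_{i-1}.$$
For $x\in V_b$, the value $v_b$ is zero before its projection, so the final value of $\ell$ is $14\mu_b/9$. Therefore
$$G^\circ(x)_b=-\tfrac23x_{b-1}-\tfrac23\lambda^2x_0+\varphi_b\mu_b+\lambda\Big(\lambda x_0-\frac{14\mu_b}9\Big)=S_b(x).$$
This proves (8).

**Step 2: approximation.** Let $\epsilon=c_2b^{-4}$, with $c_2$ a small absolute constant, and let $\delta=\epsilon^{b+1}$. If $C_1$ is large enough, Lemma 4 applies and gives a function $f$. Set
$$\hat G(x)=A^\top\big(Ax-T_f(Ax)\big).$$
Then $\hat G/11$ is realizable with optimum $\mathbf 1$. The map $\hat G$ is $O(1)$-Lipschitz and vanishes at $0$.

Let $\psi_i(x)=\hat G(x)_i-S_i(x)$. Write $x_{<i}$ for the projection of $x$ onto $V_i$, and put $x_{\ge i}=x-x_{<i}$. Applying (8) and Lemma 4 at $x_{<i}$, and using the Lipschitz bound, gives
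$$|\psi_i(x)|\lesssim\delta\|x\|+\|x_{\ge i}\|\qquad\text{for all } x.\tag{9}$$

**Step 3: smoothing.** On $V_i$ the error $\psi_i$ is small, but its Lipschitz constant need not be. We fix this by smoothing each coordinate at a different scale.

Let $W=\operatorname{diag}(\epsilon,\epsilon^2,\dots,\epsilon^{b+1})$, and let $\Xi$ be a square matrix of independent standard Gaussians. Define
$$Ox=x+W\Xi(x-x_b\mathbf 1),\qquad\tilde G(x)=\mathbb E\big[O^\top\hat G(Ox)\big].$$
We have $O\mathbf 1=\mathbf 1$ and $\mathbb E\|O-I\|^2\lesssim b^2\epsilon^2$. By Lemma 1, $\tilde G/22$ is realizable with optimum $\mathbf 1$.

For $x\in V_i$, the vector $Ox$ has the law of $x+\|x\|W\xi$, where $\xi$ is standard Gaussian. Since $S_i$ is linear,
$$\tilde\psi_i(x):=\tilde G(x)_i-S_i(x)=\Phi(x,\|x\|)+\mathbb E\big[(O-I)^\top\hat G(Ox)\big]_i,$$
where $\Phi(x,t)=\mathbb E\,\psi_i(x+tW\xi)$. The last term has Lipschitz constant $\lesssim b\epsilon$. Also $|\partial_t\Phi|\lesssim\mathbb E\|W\xi\|\lesssim\epsilon$.

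Let $v\in V_i$ be a unit vector, so that $\|W^{-1}v\|\le\epsilon^{-i}$. At $t=\|x\|>0$, differentiating the Gaussian density and using (9) and Cauchy–Schwarz gives
$$|\partial_v\Phi(x,t)|=\frac1t\Big|\mathbb E\big[\psi_i(x+tW\xi)\,\langle W^{-1}v,\xi\rangle\big]\Big|\lesssim(\delta+\epsilon^{i+1})\,\epsilon^{-i}\lesssim\epsilon.$$
Hence $\tilde\psi_i$, which is continuous and vanishes at $0$, has Lipschitz constant $\lesssim b\epsilon$ on $V_i$.

**Step 4: exact correction.** Let $(\partial x)_i=x_{i-1}-x_i$ for $i\in[b]$. For $z\in\mathbb R^b$, let $x(z)\in V_b$ solve $\partial x=z$. This linear map has norm at most $b$. Define
$$E(z)_i=\sum_{j=i}^b\tilde\psi_j\big(x(z)_{<j}\big).$$
Then $E(0)=0$, and the Lipschitz constant of $E$ is $\lesssim b^4\epsilon$, which is at most $c_0$ for small $c_2$.

Here $\vartheta=1$, $\partial\mathbf 1=0$ and $\|\partial\|\le2$. By Lemmas 1 and 3, a positive absolute multiple of
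$$G(x)=\tfrac35\Big(\tilde G(x)+\partial^\top\big(\partial x+E(\partial x)\big)\Big)$$
is realizable with optimum $\mathbf 1$.

For $x\in V_i$, we have $(\partial^\top\partial x)_i=-x_{i-1}$ and $(\partial^\top E(\partial x))_i=-\tilde\psi_i(x)$. So
$$G(x)_i=-x_{i-1}+\tfrac{\lambda^2}5x_0\,\mathbb I[i=b].$$
Since $\lambda^2/5=\rho$ and $G(0)=0$, the map $G$ is a $b$-relay. ∎

### A.5 Proof of Theorem 2

For $a\in(0,1)$, let $\mathsf T_a$ be a finite lower-triangular Toeplitz matrix whose first column lists the power-series coefficients of $(1-t)^a$.

**Lemma 5.** *For every complex vector $u\ne0$, we have $\operatorname{Re}u^*\mathsf T_au>0$ and*
$$|\operatorname{Im}u^*\mathsf T_au|\le\tan(\pi a/2)\operatorname{Re}u^*\mathsf T_au.\tag{10}$$

*Proof.* We have $u^*\mathsf T_au=\frac1{2\pi}\int_0^{2\pi}(1-e^{\mathrm it})^a\,|\sum_ju_je^{\mathrm ijt}|^2\,dt$. For $0<t<2\pi$, the number $1-e^{\mathrm it}$ has argument in $(-\pi/2,\pi/2)$. ∎

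Take $N=R$, $a=c_0\vartheta^4/4\le1/4$ and $L=(\mathsf T_a^\top)^{-1}\in\mathbb R^{N\times N}$. Define $\partial:\mathbb R^{N+1}\to\mathbb R^N$ by $(\partial x)_i=x_{i-1}-x_i$. Since $L$ is upper triangular, $\partial^\top L\partial$ is a zero-chain.

We also have $\|\partial^\top L\partial\|=O(1)$. Indeed, rows $1,\dots,N$ of $\partial^\top L$ form $-\mathsf T_{1-a}^\top$, which has norm at most $2$. Row $0$ has entries $\prod_{l\le n}(1-\frac{1-a}l)\le(n+1)^{-3/4}$, which are square-summable.

Write $L=\Sigma+\Omega$, with $\Sigma$ symmetric and $\Omega$ antisymmetric. The conclusions of Lemma 5 are preserved by transposition and inversion. Therefore
$$\Sigma\succ0,\qquad\|\Sigma^{-1/2}\Omega\Sigma^{-1/2}\|\le\tan(\pi a/2)\le2a.$$
Let $u=\mathsf T_a\mathbf 1$, so that $L^\top u=\mathbf 1$. Then
$$u^\top\Sigma u=u^\top\mathbf 1=\sum_{n=0}^{N-1}\prod_{l=1}^n\Big(1-\frac al\Big)\le2N^{1-a}.$$
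Since $\|\Sigma^{-1/2}L\Sigma^{-1/2}\|^2\le2$, every $z$ satisfies
$$(\mathbf 1^\top z)^2=(u^\top Lz)^2\le4N^{1-a}\,z^\top\Sigma z.$$

Put $\kappa_0=N^{a-1}/8$ and $\Sigma'=\Sigma-\kappa_0\mathbf 1\mathbf 1^\top\succeq\Sigma/2$. Then
$$L-\kappa_0\mathbf 1\mathbf 1^\top=\Sigma'^{1/2}(I+E)\Sigma'^{1/2},\qquad\|E\|\le4a=c_0\vartheta^4,$$
and $\|\Sigma'^{1/2}\partial\|=O(1)$. By Lemmas 1 and 3, for a small absolute constant $c_3>0$, the map
$$P_0=c_3\vartheta\,\partial^\top(L-\kappa_0\mathbf 1\mathbf 1^\top)\partial$$
is realizable with optimum $\mathbf 1$. Since $\partial^\top\mathbf 1=e_0-e_N$, Lemma 2 applies with $\kappa=c_3\kappa_0$. It gives error $\gtrsim HB^2/R^{2-a}$. ∎

## B Missing Details from Section 4

### B.1 A Convexity Inequality for the Average Update

For a broadcast point $x$, let $g=(\nabla F_m(x_k^m))_{m\in[M],\,0\le k<K}$. On such arrays, use the inner product $\langle g,g'\rangle=\frac1M\sum_{m,k}\langle g_k^m,g_k'^m\rangle$ and the operator $(\mathsf Lg)^m_k=\sum_{j<k}g^m_j$. Define
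$$\mathcal A(x)=\frac\eta M\sum_{m}\sum_{k<K}\big(F_m(x_k^m)-F_m(x^\star)\big),\qquad\Psi(x)=\mathcal A(x)+\frac{\eta^2}2\langle g,\mathsf Lg\rangle,$$
$$Q(g)=\eta\|g\|^2+\eta^2\langle g,\mathsf Lg\rangle,\qquad\omega(g,g')=\frac{\eta^2}2\langle g,(\mathsf L-\mathsf L^\top)g'\rangle.$$
For every array $g$,
$$Q(g)=\eta\Big(1-\frac\eta2\Big)\|g\|^2+\frac1{2M}\sum_m\Big\|\eta\sum_kg_k^m\Big\|^2\ge\frac\eta2\|g\|^2.$$
Together with Cauchy–Schwarz and $\|\mathsf L-\mathsf L^\top\|\le K$, this gives
$$\Big\|\frac\eta M\sum_{m,k}g^m_k\Big\|^2\le2\vartheta\,Q(g),\qquad|\omega(g,g')|\le\theta\sqrt{Q(g)Q(g')}.\tag{11}$$

**Lemma 6.** *For any two broadcast points $x,x'$ with arrays $g,g'$,*
$$\Psi(x')-\Psi(x)-\langle P(x),x'-x\rangle\ge\tfrac12Q(g'-g)-\omega(g,g').\tag{12}$$
*Moreover, $\Psi(x)\ge\frac12Q(g)$ and $F(x)-F(x^\star)\le6\Psi(x)/\vartheta$.*

*Proof.* Each $F_m$ satisfies (6) with $L=1$. Apply this at $x^m_k=x-\eta(\mathsf Lg)^m_k$ and $x_k'^m$, and sum with weight $\eta/M$. With $\Delta=g'-g$, we get
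$$\mathcal A(x')-\mathcal A(x)\ge\langle P(x),x'-x\rangle-\eta^2\langle g,\mathsf L\Delta\rangle+\frac\eta2\|\Delta\|^2.$$
Adding $\frac{\eta^2}2(\langle g',\mathsf Lg'\rangle-\langle g,\mathsf Lg\rangle)$ to both sides gives (12). At $x^\star$, the array, $P$ and $\Psi$ all vanish. So (12) also gives $\Psi(x)\ge\frac12Q(g)$.

It follows that $\eta\|g\|^2\le4\Psi(x)$ and $\mathcal A(x)\le\Psi(x)+\frac{\eta^2}4\|g\|^2\le2\Psi(x)$. By convexity, local step $k$ decreases $F_m$ by at most $\eta\|g_k^m\|^2$. Summing these decreases and averaging over $k$ and $m$,
$$F(x)-F(x^\star)\le\frac{\mathcal A(x)}\theta+\eta\|g\|^2\le\frac{6\Psi(x)}\vartheta.\qquad∎$$

### B.2 Proof of Theorem 3

Write $g_j,P_j,\Psi_j$ for the quantities at $x_j$.

**The weights.** Comparing coefficients in $(1-t)^s(1-t)^{-1-2s}=(1-t)^{-1-s}$ gives
$$\Lambda_j=a_j+\sum_{i<j}\lambda_{ij}.\tag{13}$$
Hence $\sum_jo_j=\sum_ja_j$. Since $\binom{j+s}j=\prod_{l\le j}(1+s/l)\ge(j+1)^s$, we have
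$$\sum_jo_j\ge\frac{R^{1+s}}{16\vartheta}.\tag{14}$$
The function $(1+t)^2/(1+2t)$ increases for $t\ge0$, so
$$\frac{a_j^2}{\Lambda_j}\le\frac\beta2\prod_{l=1}^j\frac{(1+1/l)^2}{1+2/l}\le\beta.\tag{15}$$

**The antisymmetric terms.** Define
$$\mathcal D=\sum_{i<j}\lambda_{ij}Q(g_i-g_j)+\sum_ja_jQ(g_j),\qquad\mathcal W=\sum_{i<j}\lambda_{ij}\,\omega(g_j,g_i).$$
Let $\mathsf M=\mathsf T_s\operatorname{diag}(\Lambda_j)$, and let $\Pi_{\ge j}$ project onto the coordinates from $j$ onward. Since $\mathsf T_s$ is lower triangular,
$$\mathsf M=\sum_j(\Lambda_j-\Lambda_{j-1})\,\Pi_{\ge j}\mathsf T_s\Pi_{\ge j},\qquad\Lambda_{-1}=0.$$
The coefficients are nonnegative, so $\mathsf M$ inherits (10) with $\tan(\pi s/2)=1/(2\theta)$. By (13), this says that for all complex numbers $u_j$,
$$\Big|\sum_{i<j}\lambda_{ij}\operatorname{Im}(\bar u_ju_i)\Big|\le\frac1{4\theta}\Big(\sum_{i<j}\lambda_{ij}|u_i-u_j|^2+\sum_j(a_j+o_j)|u_j|^2\Big).$$

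By (11), the space of arrays splits $Q$-orthogonally into the kernel of $\omega$ and planes on which $\omega(u,u')=\theta'\operatorname{Im}(\bar uu')$ with $|\theta'|\le\theta$. Summing over these planes and using $Q(g_j)\le2\Psi_j$ gives
$$|\mathcal W|\le\frac14\mathcal D+\frac12\sum_jo_j\Psi_j.\tag{16}$$

**Summing the inequalities.** Add (12) for $(x',x)=(x_i,x_j)$ with weight $\lambda_{ij}$, and for $(x',x)=(x^\star,x_j)$ with weight $a_j$. By (13) and the update (4),
$$\sum_jo_j\Psi_j+\frac12\mathcal D-\mathcal W\le\sum_ja_j\langle P_j,z_j-x^\star\rangle-\beta\sum_{i<j}\lambda_{ij}\langle P_i,P_j\rangle.\tag{17}$$
The first sum on the right telescopes to at most $\frac12B^2+\frac12\sum_ja_j^2\|P_j\|^2$. By (11) and $\beta\vartheta=1/4$,
$$-\beta\langle P_i,P_j\rangle\le\frac14Q(g_i-g_j)-\frac\beta2\|P_j\|^2,\qquad0\le\frac14Q(g_j)-\frac\beta2\|P_j\|^2.$$
Weight these two inequalities by $\lambda_{ij}$ and $a_j$, respectively. By (13) and (15), the right side of (17) is at most
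$$\frac12B^2+\frac14\mathcal D+\frac12\sum_j(a_j^2-\beta\Lambda_j)\|P_j\|^2\le\frac12B^2+\frac14\mathcal D.$$
Combining this with (16) yields $\sum_jo_j\Psi_j\le B^2$. Finally, convexity of $F$, Lemma 6 and (14) give
$$F(\hat x)-F(x^\star)\le\frac6\vartheta\cdot\frac{B^2}{\sum_jo_j}\le\frac{96B^2}{R^{1+s}}.$$
Restoring the factor $H$ completes the proof. ∎
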